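# Tight Bounds on the Number of Vitality Inequalities Needed in Binary Interdiction Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wei and Walteros solve binary interdiction games with a set-covering formulation strengthened by *vitality inequalities*. We determine how many of these inequalities are needed, in the worst case over games with $n$ elements, before the master problem proves a bound within a factor $\rho$ of the optimum. The master problem may be solved exactly as an integer program. For fixed $\rho>1$, the vitality inequalities of the original game leave the exponential growth rate of the plain covering formulation unchanged. If they may also be generated at the nodes of a search tree, the number needed is $2^n/n^{O(1)}$ for $\rho=1$, and it is
$$\rho^{(1/4+o(1))\,n/\rho^2}$$
as $\rho$ and $n/\rho^2$ tend to infinity. Hence the best ratio that polynomially many such cuts can guarantee has order $\sqrt n$. These lower bounds hold for shortest path and spanning tree interdiction on series-parallel multigraphs with $2n$ edges. We also give matching bounds, up to constants in the exponent, for sequentially lifted vitality inequalities and for arbitrary valid inequalities with a fixed number of distinct small coefficients.

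**Keywords:** Interdiction, Set Covering, Vitality Inequalities, Branch-and-Cut, Lower Bounds.

## 1 Introduction and Motivation

In a binary interdiction game, a leader attacks elements of a ground set $\Delta$ so that a follower can use no member of a family $\hat\Omega$ of nonempty *critical structures*. A strategy $U\subseteq\Delta$ is *feasible* if it meets every critical structure. Given positive rational costs $c_a$, the leader seeks a feasible strategy of minimum cost $z^*$. We write $n=|\Delta|$ and $x(S)=\sum_{a\in S}x_a$.

Wei and Walteros [12] approach these games by constraint generation. A master problem proposes strategies, and covering constraints reject the infeasible ones. To strengthen the master problem they introduce vitality inequalities, each of which can replace exponentially many covering constraints. With unit costs, one vitality inequality always suffices to prove optimality. We ask how much of this power survives when costs differ.

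To separate this question from implementation choices, we let the best inequalities be selected for free and let the master problem be solved exactly.

**Definition 1** (Certificate)**.** Let $\rho\ge1$. A strategy $U$ is *cheap* if $c(U)<z^*/\rho$. A *$\rho$-certificate* is a family of inequalities, valid for all feasible strategies, such that every cheap strategy violates at least one of them.

Suppose an algorithm derives its lower bound from the inequalities it generates and from $\mathbf x\in\{0,1\}^\Delta$. To prove the bound $z^*/\rho$, it must generate a $\rho$-certificate. This holds for every branching rule, and also when further cuts are derived from the master problem.

For a class of inequalities, we study the size of a smallest $\rho$-certificate from the class, maximized over all games and costs on $n$ elements. We denote this quantity by $N_{\rm cov}(n,\rho)$ for covering constraints and by $N_{\rm vit}(n,\rho)$ for vitality inequalities. We write $N_{\rm loc}(n,\rho)$ for *local* vitality inequalities, which are generated after some variables have been fixed. Our contributions are the following.

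1. For fixed $\rho>1$, we show that $N_{\rm vit}$ and $N_{\rm cov}$ have the same exponential growth rate (Theorem 1).

2. We show that proving optimality can require $2^n/n^{O(1)}$ local vitality inequalities (Theorem 2).

3. We prove that $N_{\rm loc}(n,\rho)=\rho^{(1/4+o(1))n/\rho^2}$ as $\rho$ and $n/\rho^2$ tend to infinity (Theorem 3). Local generation thus lowers the exponent from order $n/\rho$ to order $(n\ln\rho)/\rho^2$, and no further. The same theorem shows that each additional distinct coefficient in an arbitrary valid inequality is worth one more factor of $\rho$.

4. In the same range, we show that sequentially lifting the variables fixed to zero changes at most the constant in the exponent (Theorem 4). We also show that $\rho^{(1/4+o(1))n/\rho^2}$ is the number of calls to an exact unit-cost oracle needed to approximate a game with general costs (Theorem 5).

Section 2 reviews related work. Section 3 defines the inequalities and the networks used in the lower bounds. Section 4 contains the main results, and Section 5 lists some open questions.

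## 2 Background and Previous Work

### 2.1 Covering Methods

Israeli and Wood [9] introduced a covering decomposition for shortest path interdiction. Vitality inequalities [12] extend the rank inequalities of set covering [11] and the cactus inequalities for spanning tree interdiction [13]. The analysis in [12] concerns validity, facets, and separation. Recent experiments identify path interdiction instances on which covering methods fall behind compact formulations [2]. We know of no earlier bound on the number of vitality inequalities that an algorithm needs.

### 2.2 Lower Bounds for Branch-and-Cut

Knapsack instances are a classical source of exponential lower bounds, both for enumeration [1] and for branch-and-cut with simple lifted cover inequalities [8]. Those results concern exact solution by particular search procedures. Counting indispensable constraints is the approach of Dadush and Tiwari [3] to general branching proofs. Kaibel and Weltge [10] count the inequalities needed to describe a set of integer points. Our certificates differ from such descriptions because they may depend on the costs and need only prove an approximate bound.

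### 2.3 Approximate Exhaustive Search

The closest work is that of Esmer, Kulik, Marx, Neuen, and Sharma [4, 5], who determine the cost of approximating a monotone minimization problem through a membership oracle. Put
$$b(\rho)=1+\frac{(\rho-1)^{\rho-1}}{\rho^{\rho}},$$
so that $\ln b(\rho)\sim1/(e\rho)$ as $\rho\to\infty$. We use the following result.

**Proposition 1** ([5, Lemma 4.2])**.** *Fix $\rho>1$. For any positive integer costs on $n$ elements, there is a family of at most $b(\rho)^{n+o(n)}$ sets such that every set $U$ is contained in a member $D$ with $c(D)\le\rho\,c(U)$.*

A matching lower bound for membership oracles is given in [4]. Our upper bound borrows the idea of monotone local search [6], which samples a partial solution and completes it with a subroutine. In our setting the subroutine minimizes cardinality and cannot see the costs.

We also use the Chernoff bound for sampling without replacement [7]. If $X$ is hypergeometric with mean $\mu$ and $0<\delta<1$, then
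$$\Pr[X\le(1-\delta)\mu]\le e^{-\delta^2\mu/2}.\tag{1}$$

## 3 Mathematical Formulations

### 3.1 Local Vitality Inequalities

The minimal critical structures (MCS) formulation of [12] minimizes $\mathbf c^T\mathbf x$ over binary vectors, subject to $x(T)\ge1$ for every minimal $T\in\hat\Omega$. Fixing variables produces a residual game, which has vitality inequalities of its own. The following definition writes all of them in globally valid form.

**Definition 2** (Local Vitality Inequality)**.** Let $(C,S,D)$ be a partition of $\Delta$, with empty sets allowed and with $D$ infeasible. A set $K\subseteq S$ is a *vital component* if $K\cup D$ is feasible. Join two minimal vital components when they intersect, and call the resulting connected classes *parts*. For part $i\in I$, let $S_i$ be the union of its members and $\gamma_i$ their minimum size. The *local vitality inequality* is
$$x(C)+\sum_{i\in I}\frac{x(S_i)}{\gamma_i}\ge1.\tag{2}$$
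If there is no vital component, the sum is empty.

Inequality (2) is valid because a feasible strategy that avoids $C$ contains a minimal vital component. For $C=\emptyset$, it is inequality (9) of [12], divided by its right-hand side. This case includes the MCS constraints. At a node where $C$ is the set fixed to zero, every vitality inequality of the residual game has the form (2), with the elements fixed to one placed in $D$.

We will compare (2) with arbitrary valid inequalities. Feasible strategies are closed under taking supersets, so setting the variables with negative coefficients to one preserves validity and strengthens an inequality. It therefore suffices to consider the form $\sum_a\pi_ax_a\ge1$ with $\pi\ge0$.

**Definition 3** (Order)**.** The *order* of such an inequality is the number of distinct coefficients in the open interval $(0,1/2)$. We write $N_k(n,\rho)$ for the worst-case certificate size when all valid inequalities of order at most $k$ are allowed.

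Scaling a single inequality and rounding its coefficients and right-hand side up does not increase its order. Our lower bounds for $N_k$ therefore cover this form of Chvátal–Gomory rounding.

### 3.2 Examples of Games

**Example 1** (Knapsack Games)**.** Let $w_1,\dots,w_n$ and $W\le\sum_a w_a$ be positive integers. In the *knapsack game*, a strategy $U\subseteq\{1,\dots,n\}$ is feasible if and only if $w(U)\ge W$. ■

**Example 2** (Shortest Path and Spanning Tree Interdiction)**.** Given a knapsack game, take vertices $v_0,\dots,v_n$. At stage $a$, join $v_{a-1}$ and $v_a$ by a *short* edge $a$ of weight $1$ and a *long* edge $a'$ of weight $1+w_a$. The $(v_0,v_n)$-paths are exactly the spanning trees. Those of weight below $r=n+W$ are critical.

A set of edges is feasible if and only if it contains both edges of some stage or its short edges are feasible in the knapsack game. If long edges cannot be attacked, we recover the knapsack game. In the *network game*, all $2n$ edges can be attacked. Short edges keep their costs and each long edge costs $\sum_a c_a$, so $z^*$ is unchanged. ■

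Dropping the long edges from a valid inequality of the network game gives a valid inequality of the knapsack game. Its order is no larger, and it is violated by the same sets of short edges. Lower bounds for inequalities of a given order thus pass from a knapsack game to its network game.

**Lemma 1.** *In a knapsack game or its network game, all minimal vital components with at least three elements belong to the same part. In particular, every local vitality inequality has order at most one.*

*Proof.* Let $K$ be such a component. The set $K\cup D$ contains no complete stage, since otherwise a subset of $K$ of size at most two would be vital. Hence $K$ consists of short edges and is vital because of its weight.

Suppose that $K$ and $K'$ are two such components in different parts, so that they are disjoint. Choose $a\in K$ and $b\in K'$, and assume by symmetry that $w_b\ge w_a$. Then $(K\setminus\{a\})\cup\{b\}$ contains a minimal vital component $K''$. Neither $K\setminus\{a\}$ nor $\{b\}$ is vital, so $K''$ meets both $K$ and $K'$, a contradiction.

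Thus at most one part has $\gamma_i\ge3$. All other nonzero coefficients of (2) are at least $1/2$. □

## 4 Analysis of Certificates

### 4.1 Vitality Inequalities of the Original Game

We begin with the inequalities exactly as defined in [12], that is, with $C=\emptyset$.

**Theorem 1.** *For every fixed $\rho>1$, both $N_{\rm cov}(n,\rho)$ and $N_{\rm vit}(n,\rho)$ equal $b(\rho)^{n+o(n)}$. The lower bound also holds for network games with $n$ stages.*

*Proof.* Scale the costs to integers and take the family of Proposition 1. Every cheap $U$ lies in a member $D$ with $c(D)<z^*$. Such a member misses a minimal critical structure, whose constraint is violated by every subset of $D$. Hence $N_{\rm vit}\le N_{\rm cov}\le b(\rho)^{n+o(n)}$.

For the lower bound, put
$$y=b(\rho)-1,\quad g=\lceil\sqrt n\rceil,\quad \ell=n-g,\quad u=\Big\lfloor\frac{\ell y}{1+y}\Big\rfloor,\quad W=\lfloor\rho u\rfloor+1.$$
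Since $\rho y<1$, we have $W\le\ell$ for large $n$. Consider the knapsack game with $\ell$ *small* elements of weight and cost $1$, and $g$ *large* elements of weight $g$ and cost $W$. Then $z^*=W$, and every set of $u$ small elements is cheap.

We claim that every $\gamma_i$ is at most $2g$ when $C=\emptyset$. Since $g^2\ge W$, the large elements of $S$ contain a minimal vital component $K$. If $|K|\ge3$, then by Lemma 1 any part with $\gamma_i\ge3$ contains $K$, and so has $\gamma_i\le g$. If $|K|\le2$, then $W-w(D)\le2g$, so every minimal vital component has at most $2g$ elements.

The claim also holds in the network game. Let $a$ belong to a minimal vital component of size at least three. Then $a'\notin D$, so $a'\in S$. The pair $\{a,a'\}$ is a minimal vital component in the same part, and hence every $\gamma_i$ is at most $2$.

Now fix a vitality inequality, and let $Z$ be the set of small elements with coefficient zero. Validity gives $|Z|<W$. By the claim, a violating set of $u$ small elements has fewer than $2g$ elements outside $Z$. The number of such sets is at most
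$$\sum_{i<2g}\binom{\ell}{i}\binom{W}{u-i}\le2g\,n^{4g}\binom Wu=2^{o(n)}\binom Wu.$$
Stirling's formula gives $\binom Wu=y^{-u}2^{o(n)}$ and $\binom\ell u y^u=(1+y)^{\ell}2^{o(n)}$. Rejecting all $\binom\ell u$ sets therefore takes $(1+y)^{n-o(n)}$ inequalities. □

This construction relies on expensive elements, which a search tree would soon fix to zero. We therefore allow local inequalities from now on.

### 4.2 Exact Certificates

**Theorem 2.** *For every $n\ge3$, there is a knapsack game with $c_a=w_a=a$ in which every $1$-certificate made of inequalities of order at most $k$ has size at least*
$$\frac{2^n}{(n+1)^2\,\big(1+\frac{n}{k+2}\big)^{k+2}}.$$
*The same holds for its network game. In particular, $2^n/(n+1)^5\le N_{\rm loc}(n,1)\le2^n$.*

*Proof.* Let $W-1$ be a most frequent subset sum of $\{1,\dots,n\}$. At least $2^n/(n+1)^2$ sets have this sum. As $n\ge3$, it is less than the total weight, so $W$ is also a subset sum and $z^*=W$.

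Fix a valid inequality of order at most $k$, and suppose that a set $U$ with $w(U)=W-1$ violates it. There are no $a<b$ with $\pi_a=\pi_b$, $a\in U$, and $b\notin U$. Otherwise, exchanging $a$ for $b$ would give a feasible strategy with the same left-hand side. Thus, within a class of equal coefficients, $U$ is determined by how many elements it contains. In addition, $U$ contains at most one element whose coefficient is at least $1/2$.

Group the elements into $k+2$ possibly empty classes: coefficient zero, each value in $(0,1/2)$, and coefficient at least $1/2$. If their sizes are $n_i$, the inequality rejects at most
$$\prod_i(n_i+1)\le\Big(1+\frac n{k+2}\Big)^{k+2}$$
sets of weight $W-1$. This proves the first statement. The last one follows from Lemma 1 and the fact that there are at most $2^n$ MCS constraints. □

The network has $2^n$ paths in total. Up to a polynomial factor, the method needs one inequality per path.

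### 4.3 Approximate Certificates

For large $\rho$, local inequalities are much more effective. We obtain them from the following experiment, which uses only the costs.

Choose thresholds $\theta_1\ge\dots\ge\theta_k$ uniformly among the nonincreasing $k$-tuples with entries in $\{0\}\cup\{c_a\mid a\in\Delta\}$. Independently, put each element $a$ in $D$ with probability $\min\{1,1/(2nc_a)\}$. Set
$$C=\{a\notin D\mid c_a>\theta_1\},\qquad S=\{a\notin D\mid c_a\le\theta_1\}.$$
For $a\in S$, let $\hat c_a$ be the smallest threshold that is at least $c_a$.

**Lemma 2.** *Let $k\ge1$, $0<\varepsilon\le1/12$, and $\rho\ge1/\varepsilon$. Define*
$$t=\left\lceil\frac{(k/\varepsilon)^{k-1}\,n}{4(1-6\varepsilon)\rho^{k+1}}\right\rceil,\qquad p=\frac{\varepsilon}{(n+1)^k(1+8\rho^k)^t}.$$
*Every $U$ with $c(U)<1/\rho$ satisfies*
$$U\cap C=\emptyset\quad\text{and}\quad c(D)+\hat c(U\cap S)<1\tag{3}$$
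*with probability at least $p$. Consequently, there is a list of $\lceil n/p\rceil$ outcomes such that every such $U$ satisfies (3) for one of them.*

*Proof.* List $U$ by nonincreasing cost. Let $R$ consist of the first $t$ elements, or all of $U$ if it has fewer. Split the rest into consecutive blocks $U_1,\dots,U_k$ as follows. Let $\theta_j$ be the cost of the first unassigned element, or zero if none remains. For $j<k$, let $U_j$ consist of the next $\lfloor\varepsilon/(k\theta_j)\rfloor$ elements, or all remaining elements if there are fewer. Let $U_k$ contain what is left. Then
$$\sum_{j<k}\theta_j|U_j|\le\varepsilon.$$

If $\theta_{j+1}>0$, we have $(|U_j|+1)\theta_{j+1}<1/\rho$ and $|U_j|+1>\varepsilon/(k\theta_j)$. Hence $\theta_{j+1}\le k\theta_j/(\varepsilon\rho)$ in all cases. Moreover, $t\theta_1\le c(R)$, so
$$\theta_1c(U_k)\le\frac{c(R)\,c(U\setminus R)}{t}\le\frac1{4t\rho^2}.$$
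By the choice of $t$, it follows that $n\theta_kc(U_k)\le1-6\varepsilon$.

The experiment selects these thresholds with probability at least $(n+1)^{-k}$. By the inequality of arithmetic and geometric means,
$$\Pr[R\subseteq D]\ge\prod_{a\in R}\frac1{1+2nc_a}\ge\Big(1+\frac{2n}{\rho t}\Big)^{-t}\ge(1+8\rho^k)^{-t}.$$

Condition on both events. Then $U\cap C=\emptyset$, and $\mathbb E[c(D)]\le c(R)+1/2\le\varepsilon+1/2$. Since $1-1/y\le y/4$ for $y>0$, each $a\in U_k$ lies outside $D$ with probability at most $nc_a/2$. Therefore
$$\mathbb E[\hat c(U\cap S)]\le\varepsilon+\frac{n\theta_kc(U_k)}2\le\frac12-2\varepsilon.$$
The sum in (3) has conditional mean at most $1-\varepsilon$. By Markov's inequality, it is below $1$ with probability at least $\varepsilon$. This proves the first statement. The second follows by taking independent outcomes, since $2^n(1-p)^{n/p}<1$. □

For the converse, we spread the cost of a strategy evenly over $k+1$ scales. An inequality of order $k$ cannot give each scale its own coefficient.

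**Lemma 3.** *Fix $k\ge1$ and $0<\varepsilon<1/2$, and let $\rho$ and $n/\rho^{k+1}$ tend to infinity. There is a knapsack game on $n$ elements, in which feasibility means $c(U)\ge1$ and $z^*=1$, with a distribution on cheap strategies that has the following property. Every valid inequality of order at most $k$ is violated with probability at most $\rho^{-(k-o(1))t}$, where*
$$t=(1+o(1))\frac{(1-\varepsilon)^{k+2}\,n}{((k+1)\rho)^{k+1}}.$$

*Proof.* Partition $\Delta$ into classes $E_1,\dots,E_k$ of size $h=\lfloor\varepsilon n/k\rfloor$ and a class $E_0$ of size $\ell=n-kh$. Define
$$s_0=\lfloor(1-\varepsilon)\ell\rfloor,\qquad u_j=\Big\lceil\frac{s_j}{(k+1)\rho}\Big\rceil-1,\qquad s_{j+1}=\lfloor(1-\varepsilon)u_j\rfloor,$$
and put $t=u_k$. Then $t$ has the stated size and tends to infinity.

Elements of $E_j$ cost $1/s_j$. With $W=s_0s_1\cdots s_k$ and $w=Wc$, we obtain a knapsack game with $z^*=1$. Form $U$ by choosing $u_j$ elements uniformly from each $E_j$. Then $c(U)<1/\rho$.

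Fix a valid inequality $\sum_a\pi_ax_a\ge1$ of order at most $k$. Let $Z=\{a\in E_0\mid\pi_a=0\}$ and $\sigma=1-|Z|/\ell$. Validity gives $|Z|<s_0$, so $\sigma\ge\varepsilon$. Let $q_0$ be the smallest positive coefficient in $E_0$.

For $j\ge1$, put $d_j=\lceil\sigma s_j\rceil$, and let $q_j$ be the $d_j$-th smallest coefficient in $E_j$. The set $Z$ together with any $d_j$ elements of $E_j$ costs at least $|Z|/\ell+\sigma=1$ and is therefore feasible. It follows that $q_j\ge1/d_j$. Note also that fewer than $s_j$ elements of $E_j$ have a coefficient below $q_j$.

The chain
$$0<q_0<\frac1{d_1}\le q_1<\frac1{d_2}\le\dots\le q_k<\frac12$$
would give order at least $k+1$. Hence one of two cases occurs.

*Case 1: $q_k\ge1/2$.* If $U$ violates the inequality, at least $t-1$ of its $t$ elements in $E_k$ have coefficients below $q_k$. Since $s_k/h=O(\rho^{-k})$, this has probability at most
$$t\,(s_k/h)^{t-1}\le\rho^{-(k-o(1))t}.$$

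*Case 2: $q_j\ge1/d_{j+1}$ for some $j<k$.* Let $X$ count the elements of $U\cap E_j$ with coefficient at least $q_j$. The proportion of such elements in $E_j$ is $\sigma$ if $j=0$, and at least $1-s_j/h=1-o(1)$ otherwise. So eventually $\mu=\mathbb E[X]\ge(1-\varepsilon/2)\sigma u_j$.

A violation forces $X<d_{j+1}$. Because $X$ is an integer, this implies
$$X<\sigma s_{j+1}\le(1-\varepsilon)\sigma u_j\le(1-\varepsilon/2)\mu.$$
By (1), this has probability at most $\exp(-\varepsilon^3u_j/16)$. Since $u_j\ge s_k\ge\rho t$, the probability is eventually below $\rho^{-kt}$. □

We now combine the two lemmas.

**Theorem 3.** *As $\rho$ and $n/\rho^2$ tend to infinity,*
$$N_{\rm loc}(n,\rho)=\rho^{(1/4+o(1))\,n/\rho^2},$$
*and the same formula holds for $N_1(n,\rho)$. For each fixed $k\ge1$, as $\rho$ and $n/\rho^{k+1}$ tend to infinity,*
$$N_k(n,\rho)=\rho^{\Theta(n/\rho^{k+1})},$$
*with constants depending on $k$. The lower bounds also hold for network games with $n$ stages.*

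*Proof.* A certificate must reject every strategy in the support of the distribution of Lemma 3. If its members have order at most $k$, it therefore has size at least $\rho^{(k-o(1))t}$. Letting $\varepsilon$ tend to zero gives
$$\ln N_k(n,\rho)\ge\Big(\frac{k}{(k+1)^{k+1}}-o(1)\Big)\frac{n\ln\rho}{\rho^{k+1}}.$$
For $k=1$ the constant is $1/4$. By Lemma 1, this case applies to local vitality inequalities in both the knapsack game and its network game.

For the upper bounds, take any game, scale its costs so that $z^*=1$, and use the list of Lemma 2. Discard the outcomes with $c(D)\ge1$. For each remaining outcome, $D$ is infeasible and
$$x(C)+\sum_{a\in S}\frac{\hat c_a}{1-c(D)}\,x_a\ge1\tag{4}$$
is valid. Indeed, a feasible strategy that avoids $C$ spends at least $1-c(D)$ in $S$. Inequality (4) has order at most $k$ and is violated whenever (3) holds. Thus $N_k(n,\rho)\le\lceil n/p\rceil$.

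When $k=1$, we can use (2) in place of (4). If (3) holds, every vital component $K$ satisfies
$$\theta_1|K|\ge c(K)\ge1-c(D)>\theta_1|U\cap S|.$$
Hence $|U\cap S|<\gamma_i$ for all $i$, and $U$ violates (2). Thus $N_{\rm loc}(n,\rho)\le\lceil n/p\rceil$ as well.

Finally, $\ln\lceil n/p\rceil=t\ln(1+8\rho^k)+O(\ln n)$, with $t$ as in Lemma 2. In our range, $\ln n=o((n\ln\rho)/\rho^{k+1})$. Taking $\varepsilon=1/12$ proves the bound for general $k$. For $k=1$, letting $\varepsilon$ tend to zero gives the constant $1/4$. □

**Corollary 1.** *$N_{\rm loc}(n,\rho(n))$ is polynomially bounded if and only if $\rho(n)=\Omega(\sqrt n)$. For fixed $k\ge1$, $N_k(n,\rho(n))$ is polynomially bounded if and only if $\rho(n)=\Omega(n^{1/(k+1)})$.*

*Proof.* Treat $N_{\rm loc}$ as the case $k=1$. All these quantities are nonincreasing in $\rho$. If $\rho=\delta n^{1/(k+1)}$ for a constant $\delta>0$, then $t=O(1)$ in Lemma 2, and $\lceil n/p\rceil$ is polynomial.

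Conversely, suppose that $\rho=o(n^{1/(k+1)})$ along a subsequence. Replace $\rho$ by $\max\{\rho,n^{1/(2k+2)}\}$. Theorem 3 then gives a lower bound of $n^{\omega(1)}$. □

### 4.4 Sequential Lifting

In (2), the elements of $C$ receive coefficient one. A natural improvement is *sequential lifting*. It processes $C$ in any order and gives each element the smallest nonnegative coefficient that preserves validity while the unprocessed variables stay at zero. Let $N_{\rm lift}$ denote the worst-case certificate size for the inequalities obtained in this way from partitions that have a vital component.

**Theorem 4.** *As $\rho$ and $n/\rho^2$ tend to infinity, $N_{\rm lift}(n,\rho)=\rho^{\Theta(n/\rho^2)}$.*

*Proof.* A lifted inequality dominates (2). If there is no vital component, an MCS constraint dominates (2). So the upper bound follows from Theorem 3.

For the lower bound, split $\Delta$ into a set $H$ of $\lfloor n/2\rfloor$ *heavy* elements and a set $L$ of *light* elements. Put
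$$M=\lfloor n/4\rfloor,\quad u=\lceil M/(2\rho)\rceil-1,\quad s=\lfloor u/8\rfloor,\quad t=\lceil s/(2\rho)\rceil-1.$$
Declare $U$ feasible if $|U|\ge M$ or $|U\cap H|\ge s$. Light elements cost $1/M$ and heavy elements cost $1/s$, so $z^*=1$. Choose $u$ light and $t$ heavy elements uniformly at random. The resulting strategy is cheap, and $t=\Theta(n/\rho^2)$.

Replacing an element by one of equal or greater cost preserves feasibility. The exchange argument of Lemma 1 therefore shows that all minimal vital components with at least two elements lie in one part. Let $\Gamma$ be their minimum size, or $1$ if there are none. After multiplication by $\Gamma$, the inequality has integer coefficients, and lifting keeps them integral.

*Case 1: $\Gamma\le2s$.* By validity, fewer than $M\le|L|/2$ light elements have coefficient zero. The number of chosen light elements with positive coefficient thus has mean at least $u/2$. A violation requires this number to be below $2s\le u/4$. By (1), the probability is at most $e^{-u/16}$, which is eventually below $\rho^{-t}$.

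*Case 2: $\Gamma>2s$.* Every minimal vital component has size $M-|D|$ or $s'=s-|D\cap H|$, so $\Gamma=M-|D|$. We claim that, with right-hand side one, some $s-1$ heavy elements have coefficients summing to at most $1/2$.

If $s'=1$, take $D\cap H$. Otherwise $|S\cap H|<s'$, since there is no minimal vital component of size $s'$. The inequality before lifting is then $x(S)/\Gamma\ge1$, with $|S|\ge\Gamma$. As long as $D$, $S$, and the processed elements together contain fewer than $s$ heavy elements, feasibility depends only on cardinality. Each element lifted during this period therefore receives coefficient exactly $1/\Gamma$. We obtain $s-1$ heavy elements with coefficients at most $1/\Gamma$, which proves the claim.

By validity, every other heavy element has coefficient at least $1/2$. A violation therefore has probability at most $t(s/|H|)^{t-1}\le\rho^{-(1-o(1))t}$.

In view of both cases, every certificate has size at least $\rho^{(1-o(1))t}$. □

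### 4.5 Further Discussion

An algorithm might use vitality information without turning it into cuts. For any partition $(C,S,D)$, let $\gamma(C,S)$ be the minimum size of a set $K\subseteq S$ such that $K\cup D$ is feasible, or $\infty$ if there is none. This is the vitality index of $S$ in the residual game. Computing it amounts to solving a unit-cost instance exactly.

**Theorem 5.** *Suppose an algorithm knows the costs and accesses the game only through an oracle for $\gamma(C,S)$. As $\rho$ and $n/\rho^2$ tend to infinity, the worst-case number of calls needed to find a feasible strategy of cost at most $\rho z^*$ is $\rho^{(1/4+o(1))n/\rho^2}$. This holds for deterministic algorithms and for randomized algorithms that succeed with probability at least $2/3$.*

*Proof.* For the upper bound, fix a small $\varepsilon>0$ and put $\rho'=\rho/(1+\varepsilon)$. Since $c_a\le z^*\le nc_a$ for some $a$, a list of $O(n\ln n)$ guesses contains a value $z$ with $z^*<z\le(1+\varepsilon)z^*$.

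For each guess, apply Lemma 2 with $k=1$, ratio $\rho'$, and costs $c/(\rho'z)$. For each outcome with finite index, find a minimum $K$ using at most $n$ further calls: go through $S$, moving an element to $C$ whenever this preserves the index. Return the cheapest of the feasible sets $K\cup D$.

For the correct guess, an optimal strategy $U$ satisfies (3) for some outcome. Then $|K|\le|U\cap S|$, so $K\cup D$ has scaled cost below $1$. Its true cost is below $\rho'z\le\rho z^*$.

For the lower bound, take the game and the random strategy $U$ of Lemma 3 with $k=1$. Form a second game by also declaring every superset of $U$ feasible. The answer to a call $(C,S)$ changes only if $U\cap C=\emptyset$ and $|U\cap S|<\gamma(C,S)$. In that event $U$ violates
$$x(C)+x(S)/\gamma(C,S)\ge1,$$
which is a valid inequality of order at most one for the first game.

A correct output $Y$ for the second game has $c(Y)\le\rho\,c(U)<1$, so it contains $U$. Thus $U$ violates $x(\Delta\setminus Y)\ge1$, which is also valid for the first game.

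Fix the random bits of an algorithm making at most $Q$ calls, and run it on the first game. It can succeed on the second game only if $U$ violates one of the at most $Q+1$ inequalities determined by this run. By Lemma 3, its success probability is at most $(Q+1)\rho^{-(1-o(1))t}$. Averaging over the random bits and letting $\varepsilon$ tend to zero completes the proof. □

The networks in Theorems 1–3 are themselves easy instances. For fixed $k$, their weights are polynomially bounded, so dynamic programming solves them in polynomial time. Moreover, if long edges cannot be attacked, dualizing the follower's problem gives potentials with $y_a-y_{a-1}\le1+w_ax_a$ and $y_n-y_0\ge r$. These constraints imply $\mathbf w^T\mathbf x\ge W$. In Theorems 2 and 3 the costs are proportional to $\mathbf w$, so this compact formulation has no integrality gap on those instances.

## 5 Conclusion

We determined the worst-case number of vitality inequalities needed to prove exact and approximate bounds for binary interdiction games. For fixed $\rho>1$, the inequalities of the original game do not improve the exponential rate of plain covering constraints. For large $\rho$ with $\rho=o(\sqrt n)$, local generation reduces the number to $\rho^{(1/4+o(1))n/\rho^2}$. No choice of separation routine or branching rule can improve this rate. These are worst-case statements about valid inequalities, and they do not cover supervalid constraints.

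Three questions remain. The exact growth rate of $N_{\rm loc}(n,\rho)$ for fixed $\rho>1$ is unknown, as are the best constants for $N_{\rm lift}$ and for $N_k$ with $k\ge2$. It would also be useful to find a family of inequalities of order two that attains the $n^{1/3}$ threshold of Corollary 1 and can be separated efficiently on networks.
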